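\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title{Convergence in Measure to the Whole Maximal Robust Domain of Attraction, with Degree Bounds, for State-Constrained Perturbed Polynomial Systems}
\author{Claude}
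\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we analyze the semi-definite program of Xue, Wang, Zhan, Wang and She for state-constrained perturbed polynomial systems. Under exponential stability, they showed that some sequence of feasible solutions approximates the interior of the maximal robust domain of attraction $\cR$ in measure. We keep their assumptions that a robust domain of attraction around the equilibrium is known and that the perturbation set has a ball constraint, and we drop exponential stability. We prove that the sets certified by every sequence of near-optimal solutions, joined with the known domain, converge in measure to the whole of $\cR$. With a discount factor that decreases with the degree $k$, one feasible solution certifies all states that tolerate errors of size $O(\log k/k)$ in the data, and the exponent of $k$ is optimal. For full-rank perturbations and regular constraints, the volume error is then $O(\sqrt{\log k/k})$ for almost every choice of the perturbation level and of the level defining the known domain. It is $O(\log k/k)$ after one constraint of the program is weakened.
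\end{abstract}

\section{Introduction}

The maximal robust domain of attraction $\cR$ consists of the states from which a system tends to its equilibrium and respects a state constraint under every admissible perturbation. A method that computes subsets of $\cR$ should come with answers to two questions: how much of $\cR$ it recovers in the limit, and how fast.

One line of work rests on Zubov's equation, which was extended to perturbed systems in \cite{CGW} and to state constraints in \cite{GZ}. The solution of this equation describes only the interior $\cR^\circ$, because attraction need not be uniform over the perturbations. Xue, Wang, Zhan, Wang and She \cite{XWZWS} relaxed the equation to a semi-definite program. Their main result \cite[Section 3.3]{XWZWS} assumes uniform exponential stability and a discount factor $\delta\ge1$, and produces feasible solutions whose sub-level sets converge in measure to $\cR^\circ$. It gives no rate and does not concern the optimal solutions. About the remainder $\cR\setminus\cR^\circ$, that paper observes only that it has no interior points. The discrete-time version \cite{XZL} also stops at the interior. Jones and Peet \cite{JP} proved convergence of optimal solutions, without a rate, for exponentially stable systems with no perturbations or state constraints. In that setting the domain is open.

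A second line of work is quantitative. Rates for sum-of-squares hierarchies in discounted optimal control were obtained in \cite{KHJ,STL}. They concern optimal values, and the polynomial rate in \cite{STL} needs extra regularity conditions. Sharp degree bounds in Putinar's Positivstellensatz were recently obtained or announced in \cite{ZG,Blo}. These bound the degree of a certificate in terms of the positivity margin of a polynomial of bounded degree. In our problem that degree is unbounded and the margin is very small. Converse theorems for robust safety \cite{Rat,MG} give smooth certificates but no degree bounds. We know of no earlier degree bound or rate for the program of \cite{XWZWS}.

Our contributions are the following. All of them assume, as \cite{XWZWS} does, a known robust domain of attraction $\cX_\infty=\{q<\alpha\}$ and a ball constraint on the perturbations (Assumption \ref{ass}).
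\begin{enumerate}
\item For every fixed $\delta>0$, the sets certified by any sequence of near-optimal solutions, joined with $\cX_\infty$, converge in measure to $\cR$ itself (Theorem \ref{thm:main}). Neither exponential stability nor convexity of the velocity sets is needed. The main step is that $\cR\setminus\cR^\circ$ is always a null set. If Lie brackets of length at most $r$ span $\R^n$ at a single point, then $\partial\cR$ has Hausdorff dimension at most $n-1/r$ (Theorem \ref{thm:gap}).
\item With $\delta=k^{-n-1}$, the program of degree $k$ has a feasible solution that certifies all states tolerating errors of size $C\log k/k$ in the data (Theorem \ref{thm:degree}). No constraint qualification or hyperbolicity is assumed. The exponent of $k$ cannot be improved (Example \ref{ex:sharp}).
\item Take the same $\delta$, a full-rank perturbation of size $\theta$, and regular constraints. Then near-optimal solutions have volume error $O(\sqrt{\log k/k})$ for almost every $(\theta,\alpha)$. If one constraint of the program is weakened, the error is $O(\log k/k)$ for almost every $\theta$ (Theorem \ref{thm:rate}).
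\end{enumerate}

The first result combines the theorems of Nagano and Krener \cite{Nag,Kre} with the backward construction of Ingalls, Sontag and Wang \cite{ISW}, which we carry out inside an orbit. Negligibility of boundaries of attainable sets is studied for a single flow in \cite{BCRV}. The other two results use Krylov's idea of shaking the coefficients \cite{Kry} and the polynomial kernel method \cite{FF}, with needle polynomials as in \cite{SL}.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:comp} contains the program and the proofs of the theorems. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\mu$ for Lebesgue outer measure, $B(x,r)$ for a closed Euclidean ball, and $\R_k[x]$ for the polynomials of degree at most $k$. For polynomials $g_1,\dots,g_l$, the convex cone $\cQ_k(g_1,\dots,g_l)$ consists of all $\sigma_0+\sum\sigma_ig_i$ in which the $\sigma_i$ are sums of squares and every term has degree at most $k$. Positive constants $C,c$ may change from line to line. They depend on the data of the problem, but not on $k$, $\eps$ or $\delta$.

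\subsection{Robust Domains of Attraction}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=f(x(t),d(t)),\qquad x(t)\in\R^n,\quad d(t)\in D\subset\R^m,
\end{equation}
with $f$ polynomial and $d(\cdot)$ measurable. The set $D=\{d\mid h_i^D(d)\le1,\ i=1,\dots,m_D\}$ is nonempty. The state constraint is the bounded set $\cX=\{H<1\}$, where $H=\max_{1\le j\le n_\cX}h_j$. The $h_i^D$ and $h_j$ are polynomials, and $h_j\ge0$. We fix $h=R-\|x\|^2$ such that the ball $B=\{h\ge0\}$ contains $\overline\cX$ in its interior.

\begin{definition}
The maximal robust domain of attraction $\cR$ is the set of initial states from which, for every input $d(\cdot)$, the solution of \eqref{sys} stays in $\cX$ for all $t\ge0$ and tends to $0$.
\end{definition}

A trajectory that starts in $\cR$ stays in $\cR$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
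\item A polynomial $q\ge0$ and a number $\alpha$ are given such that $\cX_\infty=\{q<\alpha\}$ satisfies $0\in\cX_\infty\subset\cR$.
\item For some constant $R_D$, the polynomial $R_D-\|d\|^2$ is a nonnegative linear combination of the $1-h_i^D$.
\end{enumerate}
\end{assumption}

Both conditions follow from the hypotheses of \cite{XWZWS}. The second can be arranged for any compact $D$ by adding a redundant constraint.

\subsection{Robust Domains of Attraction with a Margin}

For $0\le\eps\le1$ let $D_\eps=\{d\mid h_i^D(d)\le1+\eps\text{ for all }i\}$. These sets are compact and decrease to $D$ as $\eps\downarrow0$.

\begin{definition}
An \emph{$\eps$-path} is an absolutely continuous curve $\gamma$, defined on $[0,T]$ or on $[0,\infty)$, such that
\[
\|\dot\gamma(t)-f(\gamma(t),d(t))\|\le\eps\ \text{ a.e.},\qquad q(\gamma(t))\ge\alpha-\eps\ \text{ for all }t,
\]
for some measurable $d(\cdot)$ with values in $D_\eps$. A single point ($T=0$) counts as an $\eps$-path, whatever the value of $q$. The set $\cA_\eps$ consists of the states $x$ such that all $\eps$-paths from $x$ lie in $\{H<1-\eps\}$ and none has infinite duration.
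\end{definition}

Thus $\cA_\eps$ is the set of states that reach the known domain safely when all data are altered by $\eps$. It shrinks as $\eps$ grows.

Fix $L\ge2$ such that $L/2$ is a Lipschitz constant on $B+B(0,1)$ for $q$, for $H$, and for every $f(\cdot,d)$ with $d\in D_1$. The following fact is then immediate.
\begin{itemize}
\item[(S)] Let $\gamma$ be an $\eps$-path in $B$, let $\eps+\eta\le1$, and let $\xi$ be a Lipschitz curve with $\|\xi\|,\|\dot\xi\|\le\eta/L$. Then $\gamma+\xi$ is an $(\eps+\eta)$-path, and the values of $q$ and $H$ along it change by at most $\eta$.
\end{itemize}

\begin{lemma}\label{lem:A}
\begin{enumerate}
\item $\cA_0=\cR$.
\item If $x\in\cA_{\eps+\eta}$ and $\|x'-x\|\le\eta/L$, then $x'\in\cA_\eps$.
\item If $\eps>0$ and $x\in\cA_{2\eps}$, every $\eps$-path from $x$ has duration at most $C\eps^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A trajectory is a $0$-path as long as it has not entered $\cX_\infty$. So $x\in\cA_0$ if and only if every trajectory from $x$ enters $\cX_\infty$ without having left $\cX$. Since $\cX_\infty$ is a neighborhood of $0$ contained in $\cR$, this means $x\in\cR$.

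2. We have $H(x')<1-\eps$. If $x'\notin\cA_\eps$, some $\eps$-path from $x'$ in $\overline\cX$ is infinite or ends in $\{H=1-\eps\}$. By (S), its translate by $x-x'$ shows that $x\notin\cA_{\eps+\eta}$.

3. The path $\gamma$ lies in $\cX$. Suppose $\|\gamma(i)-\gamma(j)\|\le\eps/L$ for integers $i<j$. On $[0,j]$ add $\xi(t)=\max\{t-j+1,0\}(\gamma(i)-\gamma(j))$. By (S) this gives a $2\eps$-path from $x$ with equal values at times $i$ and $j$. Repeating the loop gives an infinite $2\eps$-path, which is impossible. So the points $\gamma(0),\gamma(1),\dots$ are $\eps/L$-separated in $B$, and there are at most $C\eps^{-n}$ of them.
\end{proof}

\section{Computation of Robust Domains of Attraction}\label{sec:comp}

Subsection \ref{sec:gap} compares $\cR$ with its interior. Subsection \ref{sec:syn} recalls the semi-definite program and constructs feasible solutions of low degree. Subsection \ref{sec:ana} derives the convergence theorems.

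\subsection{The Gap between $\cR$ and Its Interior}\label{sec:gap}

The set $\cF=\{f(\cdot,d)\mid d\in D\}$ is a compact subset of a finite-dimensional space of vector fields. Let $\mathfrak g$ be the Lie algebra it generates. A \emph{relaxed trajectory} is a solution of $\dot\gamma=F_t(\gamma)$, where $t\mapsto F_t$ is measurable with values in the convex hull $\co\cF$. We use three classical results.
\begin{itemize}
\item \emph{Nagano's theorem} \cite{Nag}. The space $\R^n$ is partitioned into connected immersed analytic submanifolds $O_x\ni x$, the orbits, with tangent spaces $T_yO_x=\mathfrak g(y)$. By uniqueness of solutions, a relaxed trajectory stays in one orbit. Orbits always carry their manifold topology.
\item \emph{Krener's theorem} \cite{Kre}, in the form given by its proof (see \cite[Chapter 8]{AS}). Let a family of smooth vector fields on a manifold of dimension $\rho$ be bracket generating at $y$, and let $\tau>0$. Then there are members $X_1,\dots,X_\rho$ such that the map $\mathbf t\mapsto e^{t_\rho X_\rho}\circ\dots\circ e^{t_1X_1}(y)$ has rank $\rho$ at some $\mathbf t\in(0,\tau)^\rho$.
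\item \emph{Relaxation in finite time.} On a compact interval, $F$ is a weak-$*$ limit of piecewise constant $\cF$-valued functions $F^j$. The solutions for $F^j$ that agree with $\gamma$ at one fixed time exist on the interval for large $j$, and they converge uniformly to $\gamma$ in the orbit. This is weak-$*$ continuity of solutions of input-affine systems \cite[Section 2.8]{Son}, applied in finitely many charts of the orbit.
\end{itemize}

The next lemma says that being interior to $\cR$ can be tested inside an orbit, which may have small dimension.

\begin{lemma}\label{lem:orbit}
The following are equivalent: \textup{(a)} $x\in\cR^\circ$; \textup{(b)} $\cR$ contains a neighborhood of $x$ in $O_x$; \textup{(c)} $x\in\cA_\eps$ for some $\eps>0$.
\end{lemma}

\begin{proof}
Clearly (a) implies (b), and (c) implies (a) by Lemma \ref{lem:A}. Assume (b), and let $U_0\subset\cR$ be a compact neighborhood of $x$ in $O_x$. Suppose that (c) fails.

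For large $j$ there is a $(1/j)$-path $\gamma_j$ in $\cX$ from $x$, with input $d_j$ and duration $T_j$, such that $T_j=\infty$ or $H(\gamma_j(T_j))=1-1/j$. Along a subsequence, $T_j\to T\in(0,\infty]$, the $\gamma_j$ converge locally uniformly to a curve $\gamma$, and $f(\cdot,d_j(t))$ converges weak-$*$ on bounded intervals to some $F_t$. Since $D_{1/j}$ decreases to $D$, we have $F_t\in\co\cF$ a.e. So $\gamma$ is a relaxed trajectory from $x$ in $\overline\cX\cap\{q\ge\alpha\}$, and $H(\gamma(T))=1$ if $T<\infty$.

Let $T<\infty$. Solve backward from $\gamma(T)$ with the inputs $F^j$ of the relaxation theorem. For large $j$ this gives a trajectory of \eqref{sys} that starts in $U_0$ and ends outside $\cX$. This contradicts $U_0\subset\cR$.

Let $T=\infty$, and put $2r_0=\dist(0,\{q\ge\alpha\})>0$. Suppose a compact neighborhood $U_i$ of $\gamma(i)$ in $O_x$ has been chosen. By relaxation there is an input on $[i,i+1]$ whose backward solution from $\gamma(i+1)$ stays within $r_0/2$ of $\gamma$ and is interior to $U_i$ at time $i$. By continuity, $\gamma(i+1)$ has a compact neighborhood $U_{i+1}$ in $O_x$ from which all backward solutions with this input stay within $r_0$ of $\gamma$ and arrive in $U_i$.

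Concatenate these inputs and transport each $U_i$ back to time $0$. We obtain a decreasing sequence of nonempty compact subsets of $U_0$. The trajectory from a common point stays at distance at least $r_0$ from the origin forever. This again contradicts $U_0\subset\cR$.
\end{proof}

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item $\mu(\cR\setminus\cR^\circ)=0$.
\item If the Lie brackets of length at most $r$ of elements of $\cF$ span $\R^n$ at some point, then $\partial\cR$ has Hausdorff dimension at most $n-1/r$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\rho$ be the maximum of $\dim\mathfrak g(x)$ over $B^\circ$, attained at $x_*$. By Assumption \ref{ass}, $\rho\ge1$. Choose $\tau>0$ such that all compositions of $\rho$ flows of fields in $\cF$, with times in $(-\tau,\tau)$, are defined and uniformly bounded on $B$. Apply Krener's theorem on $O_{x_*}$ and put
\[
\Phi(\mathbf t,x)=e^{t_\rho X_\rho}\circ\dots\circ e^{t_1X_1}(x).
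\]
Let $J(\mathbf t,x)$ be the sum of the squares of the $\rho\times\rho$ minors of $\partial_{\mathbf t}\Phi$. It is analytic on $(-\tau,\tau)^\rho\times B^\circ$, and $J(\cdot,x_*)\not\equiv0$. Hence there are arbitrarily small $\mathbf t\in(0,\tau)^\rho$ with $J(\mathbf t,x_*)\ne0$. For such a $\mathbf t$, the set $Z=\{x\in B^\circ\mid J(\mathbf t,x)=0\}$ is null.

Let $x\in\cR\setminus Z$. The map $\Phi(\cdot,x)$ takes values in $O_x$ and has rank $\rho\ge\dim O_x$ at $\mathbf t$. It sends $(0,\tau)^\rho$ into $\cR$. So $\cR$ contains a neighborhood of $\Phi(\mathbf t,x)$ in $O_x$, and $\Phi(\mathbf t,x)\in\cR^\circ$ by Lemma \ref{lem:orbit}.

Thus the diffeomorphism $\Phi(\mathbf t,\cdot)$ maps $\cR\setminus Z$ into $\cR^\circ$. By Liouville's formula its Jacobian is at least $e^{-C\|\mathbf t\|}$, so
\[
\mu(\cR)\le e^{C\|\mathbf t\|}\mu(\cR^\circ).
\]
Let $\mathbf t\to0$. Since $\cR^\circ$ is measurable and bounded, the claim follows.

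2. Choose $X_1,\dots,X_l\in\cF$ whose brackets of length at most $r$ span $\R^n$ outside a proper algebraic set. That set has dimension at most $n-1$. So it suffices to bound the dimension of $\partial\cR$ near the center of each closed ball $U$ disjoint from it.

Let $\mathfrak n$ be the free nilpotent Lie algebra of step $r$ with generators $Y_1,\dots,Y_l$, Campbell--Hausdorff product $*$, and dilations $\Delta_s$. For $\xi\in\mathfrak n$, viewed as a Lie polynomial of degree at most $r$, let $\widehat\xi$ be the vector field obtained by substituting $X_i$ for $Y_i$. Apply Krener's theorem on the group $(\mathfrak n,*)$. It gives indices $i_1,\dots,i_M$ such that $\pi(\mathbf t)=t_1Y_{i_1}*\dots*t_MY_{i_M}$ is a local diffeomorphism at a point $\mathbf t^*$ with positive entries. For $\xi$ near $0$ we can therefore solve $\pi(\mathbf t(\xi))=\xi*\pi(\mathbf t^*)$ smoothly, with $\mathbf t(\xi)$ positive.

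Now let $\Phi(\mathbf t,x)=e^{t_MX_{i_M}}\circ\dots\circ e^{t_1X_{i_1}}(x)$ and $\Psi_s=\Phi(s\mathbf t^*,\cdot)$. By the Campbell--Hausdorff formula, $\Phi(s\mathbf t(\xi),x)$ and $\Psi_s(e^{\widehat{\Delta_s\xi}}(x))$ have the same Taylor polynomial of degree $r$ in $s$. Hence, uniformly for $x\in U$ and small $\xi$,
\begin{equation}\label{bch}
\Psi_s^{-1}\big(\Phi(s\mathbf t(\xi),x)\big)=e^{\widehat{\Delta_s\xi}}(x)+O(s^{r+1}).
\end{equation}

Let $A_x:\R^n\to\mathfrak n$ be a linear right inverse of $\xi\mapsto\widehat\xi(x)$, bounded uniformly on $U$. If $c$ is small and $\|v\|\le cs^r$, then $\xi=\Delta_{1/s}A_xv$ is admissible in \eqref{bch}. The right-hand side is then $x+v+O(s^{r+1})$. By Brouwer's theorem, for small $s$ the left-hand side covers $B(x,cs^r/2)$ as $v$ varies. The times $s\mathbf t(\xi)$ are positive, so
\[
\Psi_s\big(B(x,cs^r/2)\big)\subset\cR\qquad\text{for all }x\in\cR\cap U.
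\]

Put $\eta=cs^r/16$, $\cR^+=\{\dist(\cdot,\cR)\le\eta\}$ and $\cR^-=\{\dist(\cdot,\cR^c)>\eta\}$. Let $U'$ be the concentric ball of half the radius. The map $\Psi_s$ is $O(s)$-close to the identity in $C^1$. So for small $s$ it maps $\cR^+\cap U'$ into $\cR^-\cap(U'+B(0,Cs))$, and therefore
\[
\mu(\cR^+\cap U')\le\mu(\cR^-\cap U')+Cs.
\]
We have $\cR^-\subset\cR^+$, and $\cR^+\setminus\cR^-$ contains the $\eta$-neighborhood of $\partial\cR$. That neighborhood therefore has measure at most $C\eta^{1/r}$ in $U'$. So near the center of $U$ the upper box dimension of $\partial\cR$ is at most $n-1/r$.
\end{proof}

\subsection{Synthesizing Robust Domains of Attraction}\label{sec:syn}

For a degree $k$, a discount factor $\delta>0$ and $\lambda\in\{0,1\}$, consider the semi-definite program
\begin{equation}\label{sdp}
\begin{aligned}
\inf_{u\in\R_k[x]}\ &\int_{B\setminus\cX_\infty}u\,d\mu\\
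\text{s.t.}\quad&-\nabla u\cdot f-\delta q\,(1-u)\in\cQ_k(h,\ q-\alpha,\ 1-h_1^D,\dots,1-h_{m_D}^D),\\
&u-1\in\cQ_k(h,\ h_j-1),\\
&u-\lambda h_j\in\cQ_k(h,\ q-\alpha,\ 1-h_1,\dots,1-h_{n_\cX}),\qquad j=1,\dots,n_\cX.
\end{aligned}
\end{equation}
The first constraint is in the variables $(x,d)$ and the others are in $x$. For $\lambda=1$ this is the program of \cite{XWZWS}. The choice $\lambda=0$ weakens its last requirement from $u\ge h_j$ to $u\ge0$.

For large $k$ the polynomial $u=1$ is feasible, and the objective is nonnegative on feasible points. We call a feasible $u$ \emph{near-optimal} if its objective value is within $1/k$ of the infimum. The objective ignores the known domain $\cX_\infty$, so we take the output of the program to be
\[
\Omega(u)=\cX_\infty\cup\{x\in B\mid u(x)<1\}.
\]

We compare $1-u$ with a family of value functions. For $0<s\le1$, let $\psi_s=1-\lambda H-s$ on $\{H<1-s\}$ and $\psi_s=0$ elsewhere. Define
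\[
W_s(x)=\inf_\gamma\ \exp\Big(-\delta\int_0^T\big(q(\gamma(t))+s\big)\,dt\Big)\,\psi_s(\gamma(T)),\qquad W=\sup_{s>0}W_s,
\]
where the infimum is over the $s$-paths from $x$ of finite duration $T\ge0$. Then $0\le W_s\le\psi_s\le1$, and $W_s$ is nonincreasing in $s$. It vanishes outside $\cX$. For $x\in\cX$ only paths in $\overline\cX$ matter, since a path stopped on $\partial\cX$ gives the value $0$.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item If $\|x-x'\|\le\eta/L$ and $s+\eta\le1$, then $W_{s+\eta}(x')\le W_s(x)$.
\item If $W_s(x)>0$, then $x\in\cA_s$. If $x\in\cA_{2s}$, then
\[
W_s(x)\ge e^{-C\delta s^{-n}}\inf_\gamma\psi_s(\gamma(T)),
\]
and this infimum is at least $1-s$ for $\lambda=0$ and at least $s$ for $\lambda=1$. In particular $\{W>0\}=\cR^\circ$.
\item If $u$ is feasible in \eqref{sdp}, then $1-u\le W$ on $B\setminus\cX_\infty$. In particular $\Omega(u)\subset\cR^\circ$.
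\end{enumerate}
\end{lemma}

\begin{proof}
1. For $x\notin\cX$ we have $\psi_{s+\eta}(x')=0$. For $x\in\cX$, translate an $s$-path from $x$ by $x'-x$ and use (S). Replacing $s$ by $s+\eta$ compensates for the changes in $q$ and $H$, so neither factor in the definition increases.

2. Along an $s$-path of positive duration, $q+s\ge\alpha>0$. So an infinite $s$-path from $x$ forces $W_s(x)=0$, and so does one that meets $\{H\ge1-s\}$. The lower bound follows from Lemma \ref{lem:A}(3), since the paths lie in $\{H<1-2s\}$. The last statement follows from Lemma \ref{lem:orbit}.

3. On $B\setminus\cX$ we have $1-u\le0$. Fix $\eta>0$ and put $w=1-u-\eta$. On $\overline\cX\cap\{q\ge\alpha\}$ the constraints give $w\le1-\lambda H-\eta$ and $\nabla w\cdot f-\delta qw\ge\delta\alpha\eta$ for $d\in D$. Also $w\le-\eta$ on $\partial\cX$. By compactness, for small $s$ we have
\[
\nabla w\cdot(f+e)\ge\delta(q+s)w\qquad\text{and}\qquad w\le\psi_s
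\]
on $\overline\cX\cap\{q\ge\alpha-s\}$, for all $d\in D_s$ and $\|e\|\le s$. So $\exp(-\delta\int_0^t(q+s))\,w(\gamma(t))$ is nondecreasing along $s$-paths in $\overline\cX$. This gives $w\le W_s\le W$ on $\cX\setminus\cX_\infty$. Let $\eta\to0$.
\end{proof}

We next turn $W_s$ into a feasible polynomial. Write
\[
z=(x,d),\qquad N=n+m,\qquad\varrho^2=R+R_D+1,\qquad\cC=[-\varrho,\varrho]^N,\qquad\cP_k=\cQ_k(\varrho^2-\|z\|^2).
\]
For a polynomial $b$, let $\|b\|$ be the maximum of $|b|$ on $2\cC$. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. The first lemma is a standard use of the Chebyshev basis; compare \cite{GKV}.

\begin{lemma}\label{lem:absorb}
If $\deg b\le k$ and $|b|\le\eta$ on $\cC$, then $b+(2k+2)^N\eta\in\cP_{2k}$.
\end{lemma}

\begin{proof}
Expand $b$ in the products $T_\beta(z)=\prod_iT_{\beta_i}(z_i/\varrho)$ with $|\beta|\le k$. There are at most $(k+1)^N$ coefficients, each of modulus at most $2^N\eta$. So it suffices to show $1\pm T_\beta\in\cP_{2k}$. We have $1-z_i^2/\varrho^2\in\cP_2$ and $1-T_j(t)^2=(1-t^2)U_{j-1}(t)^2$. Telescoping over the coordinates gives $1-T_\beta^2\in\cP_{2k}$. Finally, $2(1\pm T_\beta)=(1\pm T_\beta)^2+(1-T_\beta^2)$.
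\end{proof}

The second lemma provides a kernel that turns positivity at one point into a global certificate, with a very small error.

\begin{lemma}\label{lem:kernel}
Fix integers $\ell,p\ge1$. For every small $\eps>0$ there are an integer $k_0\le C\eps^{-1}\log(1/\eps)$ and a polynomial $K$ on $\R^N$, which is a square of degree at most $k_0$, such that:
\begin{enumerate}
\item $\int_{B(0,\eps)}K\,d\mu=1$, and $K\le\eps^p$ on $3\cC\setminus B(0,\eps)$;
\item if $\zeta\in2\cC$, $\deg b\le\ell$ and $b(\zeta)\ge\eps\|b\|$, then $K(z-\zeta)\,b(z)+\eps^p\|b\|\in\cP_{k_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ and $\zeta$ be as in part 2, normalized by $\|b\|=1$, and put $t=\|z-\zeta\|^2$. Write $b=b(\zeta)+\sum_i(z_i-\zeta_i)b_i$, where the $b_i$ have degree at most $\ell$ and uniformly bounded coefficients. By Lemma \ref{lem:absorb} there is $C_1\ge1$, independent of $b$ and $\zeta$, with $C_1-\sum b_i^2\in\cP_{4\ell}$. For $\kappa>0$,
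\[
\sum_i(z_i-\zeta_i)b_i+\frac t{4\kappa}+\kappa\sum_ib_i^2=\sum_i\Big(\frac{z_i-\zeta_i}{2\sqrt\kappa}+\sqrt\kappa\,b_i\Big)^2 .
\]
Taking $\kappa=\eps/(2C_1)$ and $a=\eps^2/C_1$, we get
\begin{equation}\label{loc}
b-\frac{C_1}{2\eps}(a-t)\in\cP_{4\ell}.
\end{equation}

Let $t_*=10N\varrho^2$. Since $t=2\|z\|^2+2\|\zeta\|^2-\|z+\zeta\|^2$, we have $t_*-t\in\cP_2$. Put $P(t)=T_j(1+(a-t)/t_*)$. Then $|P|\le1$ on $[a,t_*]$, and $P\ge\frac12(1+\sqrt{a/t_*})^j$ on $[0,a/2]$. Define
\[
K(\xi)=\frac{P(\|\xi\|^2)^2}{Z},\qquad Z=\int_{B(0,\eps)}P(\|\xi\|^2)^2\,d\xi\ \ge\ c\,\eps^Ne^{cj\eps}.
\]
For a suitable $j\le C\eps^{-1}\log(1/\eps)$ we have $C_1t_*/(2\eps Z)\le\eps^p$. In particular $1/Z\le\eps^p$, which proves part 1.

The univariate polynomial $P(t)^2(a-t)+t_*$ has degree $2j+1$ and is nonnegative on $[0,t_*]$. By the Markov--Luk\'acs theorem it equals $tP_1(t)^2+(t_*-t)P_2(t)^2$ with $\deg P_1,\deg P_2\le j$. As a polynomial in $z$ it therefore lies in $\cP_{4j+2}$. Multiply it by $C_1/(2\eps Z)$ and add $K(z-\zeta)$ times \eqref{loc}. This gives part 2 with $k_0=4j+4\ell$.
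\end{proof}

\begin{proposition}\label{prop:feas}
There are $C_0,\eps_0>0$ with the following property. If
\[
0<\eps\le\eps_0,\qquad\eps^{n+2}\le\delta\le\eps^{-1},\qquad k\ge C_0\eps^{-1}\log(1/\eps),
\]
then \eqref{sdp} has a feasible solution $u$ with $1-u\ge W_{3\eps}-\eps^2$ on $B$.
\end{proposition}

\begin{proof}
\emph{Step 1: a Lipschitz function.} Put $V=\eps^{-1}\int_\eps^{2\eps}W_s\,ds$, so that $W_{2\eps}\le V\le W_\eps\le\psi_\eps$. If $\eta=L\|x-x'\|\le\eps$, then Lemma \ref{lem:W}(1) gives
\[
V(x)-V(x')\le\eps^{-1}\int_\eps^{2\eps}\big(W_s(x)-W_{s+\eta}(x)\big)\,ds\le\eta/\eps .
\]
So $V$ is $L/\eps$-Lipschitz, with support in $\overline\cX$. In particular $W=\lim_{\eps\to0}V$ is a Borel function.

Let $V$ be differentiable at $y$, with $q(y)>\alpha-\eps$. Let $d'\in D_\eps$ and $\|e\|\le\eps/2$. For short times, $\gamma(t)=y+t(f(y,d')+e)$ is an $\eps$-path. Concatenation of paths gives
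\[
W_s(y)\le\exp\Big(-\delta\int_0^t(q(\gamma)+\eps)\Big)W_s(\gamma(t))\qquad(s\ge\eps).
\]
Average over $s$, differentiate at $t=0$, and minimize over $e$. We obtain
\begin{equation}\label{V}
\nabla V(y)\cdot f(y,d')-\delta q(y)V(y)\ \ge\ \tfrac\eps2\big(\|\nabla V(y)\|+\delta V(y)\big).
\end{equation}

\emph{Step 2: the polynomial.} Let $\ell$ bound the degrees of the data, and let $p=3N+9$. Take $K$ from Lemma \ref{lem:kernel} with $\eps'=c\eps$ in place of $\eps$, where $c\le1/L$ is a small constant. With $\zeta=(y,d')$, set
\[
\tilde w(z)=\int_{2\cC}K(z-\zeta)V(y)\,d\zeta,\qquad w_0(x)=\tilde w(x,0),\qquad u=1-w_0+\eps^2/2 .
\]
By Lemma \ref{lem:kernel}(1), for $z=(x,d)\in\cC$,
\[
\tilde w(z)=\int_{B(0,\eps')}K(\xi)V(x-\xi_x)\,d\xi+O(\eps^p),
\]
where $\xi_x$ is the $x$-component of $\xi$. The integral does not depend on $d$. By Lemma \ref{lem:W}(1) it is at least $W_{3\eps}(x)$. Hence $1-u\ge W_{3\eps}-\eps^2$ on $B$, and
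\begin{equation}\label{small}
\tilde w-w_0=O(\eps^p),\qquad\int_{2\cC}K(z-\zeta)\,d\zeta-1=O(\eps^p)\qquad\text{on }\cC.
\end{equation}

\emph{Step 3: pointwise certificates.} Consider a measurable family of polynomials $a_\zeta$ of degree at most $\ell$, with $\|a_\zeta\|\le C/\eps$, and generators $g_1,\dots,g_l$ taken from \eqref{sdp}. Suppose that for almost every $\zeta\in2\cC$ one of the following holds:
\[
\text{(i) }a_\zeta(\zeta)\ge\eps'\|a_\zeta\|;\qquad\text{(ii) }g_i(\zeta)\le-\eps\text{ for some }i;\qquad\text{(iii) }a_\zeta=g_i\text{ for some }i.
\]
We claim that, with $k_1=k_0+\ell$,
\begin{equation}\label{int}
\int_{2\cC}K(z-\zeta)a_\zeta(z)\,d\zeta+C\eps^{p-2}\in\cQ_{k_1}(\varrho^2-\|z\|^2,g_1,\dots,g_l).
\end{equation}
In case (ii), write $a_\zeta=b+\nu g_i$ with $\nu=2\|a_\zeta\|/\eps$. Then $b(\zeta)\ge\|a_\zeta\|$ and $\|b\|\le C\|a_\zeta\|/\eps$, so $b$ satisfies (i) if $c$ is small. Thus in all three cases, by Lemma \ref{lem:kernel}(2), the polynomial $K(z-\zeta)a_\zeta+C\eps^{p-2}$ lies in the cone in \eqref{int}. A convex cone in a finite-dimensional space contains the integral of every bounded measurable function with values in it. This proves \eqref{int}.

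\emph{Step 4: the constraints.} All degrees below are $O(k_1)$, hence less than $\eps^{-2}$ for small $\eps$.

For the first constraint take
\[
a_\zeta(z)=\nabla V(y)\cdot f(x,d)-\delta q(x)V(y),
\]
with generators $q-\alpha$ and $1-h_i^D$. Then $\|a_\zeta\|\le C(\|\nabla V(y)\|+\delta V(y))\le C/\eps$. If $q(y)>\alpha-\eps$ and $d'\in D_\eps$, then (i) holds by \eqref{V}, for small $c$. Otherwise (ii) holds. Integration by parts shows that the integral in \eqref{int} equals $\nabla_x\tilde w\cdot f-\delta q\tilde w$.

By \eqref{small} and Markov's inequality, replacing $\tilde w$ by $w_0$ changes this polynomial by $O(\eps^{p-4})$ on $\cC$. By Lemma \ref{lem:absorb}, the change is absorbed by a constant of size $O(\eps^{p-4-2N})=O(\eps^{N+5})$. So $\nabla w_0\cdot f-\delta qw_0+C\eps^{N+5}$ lies in the cone, at degree $O(k_1)$. Passing from $w_0$ to $1-u$ adds
\[
\tfrac12\delta\eps^2q=\tfrac12\delta\eps^2(q-\alpha)+\tfrac12\alpha\delta\eps^2,
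\]
and $\frac12\alpha\delta\eps^2\ge\frac12\alpha\eps^{n+4}\ge C\eps^{N+5}$ for small $\eps$. Finally, $\varrho^2-\|z\|^2=h+(R_D-\|d\|^2)+1$. By Assumption \ref{ass}(2), the first constraint holds.

For the second constraint take $a_\zeta=-V(y)$, with generator $h_j-1$. If $V(y)=0$, then (i) holds. Otherwise $H(y)<1-\eps$, and (ii) holds. Set $d=0$ in \eqref{int}, and note that $\varrho^2-\|x\|^2$ is $h$ plus a positive constant. Since $C\eps^{p-2}\le\eps^2/2$, the second constraint holds.

For the third constraint take $a_\zeta=1-\lambda h_j(x)-V(y)$, with generator $1-h_j$. If $V(y)>0$, then $V(y)\le1-\lambda H(y)-\eps$, so $a_\zeta(\zeta)\ge\eps$ and (i) holds. If $V(y)=0$, then (i) holds for $\lambda=0$ and (iii) holds for $\lambda=1$. By \eqref{small}, the integral in \eqref{int} is $1-\lambda h_j-w_0+O(\eps^p)$ on $\cC$. Absorb the error by Lemma \ref{lem:absorb} and set $d=0$ as before. This gives the third constraint.
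\end{proof}

\subsection{Analysis of \eqref{sdp}}\label{sec:ana}

In this subsection $\eps=C_0\log k/k$, with $C_0$ from Proposition \ref{prop:feas}. For large $k$ the proposition applies both when $\delta$ is fixed and when $\delta=k^{-n-1}$. We denote the feasible solution it provides by $\bar u_k$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, fix any $\delta>0$ and $\lambda\in\{0,1\}$. For every sequence $(u_k)$ of near-optimal solutions of \eqref{sdp},
\[
\Omega(u_k)\subset\cR\qquad\text{and}\qquad\lim_{k\to\infty}\mu\big(\cR\setminus\Omega(u_k)\big)=0 .
\]
Under the bracket condition of Theorem \ref{thm:gap}(2), the limit also holds with $\overline\cR$ in place of $\cR$. Moreover, every compact subset of $\cR^\circ$ lies in $\{x\in B\mid\bar u_k(x)<1\}$ for all large $k$.
\end{theorem}

\begin{proof}
The inclusion is Lemma \ref{lem:W}(3). On $B\setminus\cX_\infty$ we have $W_{3\eps}-\eps^2\le1-\bar u_k\le W$, so $1-\bar u_k\to W$ pointwise and boundedly. The function $W-1+u_k$ is nonnegative there, and near-optimality gives
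\[
I_k:=\int_{B\setminus\cX_\infty}(W-1+u_k)\,d\mu\le\int_{B\setminus\cX_\infty}(W-1+\bar u_k)\,d\mu+\frac1k\longrightarrow0 .
\]
On $B\setminus\Omega(u_k)$ the integrand of $I_k$ is at least $W$. Since $\cR^\circ=\{W>0\}$, for every $s>0$,
\[
\mu\big(\cR^\circ\setminus\Omega(u_k)\big)\le\mu(\{0<W<s\})+I_k/s .
\]
(This passage from $L^1$ convergence to volume is that of \cite{HL}.) Let $k\to\infty$ and then $s\to0$. Theorem \ref{thm:gap} now gives the limits for $\cR$ and $\overline\cR$.

By Lemmas \ref{lem:orbit} and \ref{lem:A}(2), a compact subset of $\cR^\circ$ lies in some $\cA_{2s}$ with $s>0$. On that set $W_s$ has a positive lower bound, and $1-\bar u_k\ge W_s-\eps^2$ for large $k$.
\end{proof}

The last statement contains the convergence theorem of \cite{XWZWS}. Letting $\delta$ decrease with $k$ makes it quantitative.

\begin{theorem}\label{thm:degree}
Under Assumption \ref{ass}, let $\delta=k^{-n-1}$ and $\eps_k=6C_0\log k/k$. For all large $k$:
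\begin{enumerate}
\item for $\lambda\in\{0,1\}$, the feasible solution $\bar u_k$ satisfies $\cA_{\eps_k}\subset\{x\in B\mid\bar u_k(x)<1\}\subset\cR$;
\item for $\lambda=0$, every near-optimal solution $u_k$ satisfies $\mu(\Omega(u_k))\ge\mu(\cA_{\eps_k})-C\eps_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\delta\eps^{-n}\le\eps$ for large $k$. By Lemma \ref{lem:W}(2), on $\cA_{6\eps}$ the polynomial $1-\bar u_k$ is at least $3\eps e^{-C\eps}-\eps^2>0$ if $\lambda=1$, and at least $1-C\eps$ if $\lambda=0$. This proves part 1.

For part 2, note that $1-\bar u_k\ge-\eps^2$ on $B$, and that $1-u_k\le1$ on $B\setminus\cX_\infty$. Hence
\begin{align*}
\mu\big(\Omega(u_k)\setminus\cX_\infty\big)&\ge\int_{B\setminus\cX_\infty}(1-u_k)\,d\mu\ge\int_{B\setminus\cX_\infty}(1-\bar u_k)\,d\mu-\frac1k\\
&\ge\mu(\cA_{6\eps}\setminus\cX_\infty)-C\eps .
\end{align*}
Add $\mu(\cX_\infty)$ to both sides.
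\end{proof}

To obtain a rate, consider the family
\begin{equation}\label{fam}
\dot x=f(x,d)+G(x)e,\qquad d\in D,\quad\|e\|^2/\theta^2\le1,
\end{equation}
where $G$ is a polynomial matrix of rank $n$ at every $x\ne0$. An example is the unstructured uncertainty $G(x)e=Ex$, with $E\in\R^{n\times n}$ of Frobenius norm at most $\theta$. We regard $(d,e)$ as the perturbation, and write $\cR(\theta)$ for the maximal robust domain of attraction. We call the constraints \emph{regular} if
\[
\dist(d,D)\le C\eps\ \text{ for }d\in D_\eps,\qquad\dist(x,\cX^c)\le C(1-H(x))\ \text{ for }x\in\cX .
\]
This holds if $D$ satisfies the Mangasarian--Fromovitz condition and $\nabla h_j\ne0$ on $\partial\cX\cap\{h_j=1\}$. Nothing is assumed about the dynamics on $\partial\cR(\theta)$.

\begin{theorem}\label{thm:rate}
Suppose that the constraints are regular and that Assumption \ref{ass} holds for \eqref{fam} with $\theta=\theta_1$ and $\alpha=\alpha_1$. For $0<\theta<\theta_1$ and $q(0)<\alpha\le\alpha_1$, let $u_k$ be near-optimal in the program \eqref{sdp} for \eqref{fam}, with $\delta=k^{-n-1}$.
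\begin{enumerate}
\item If $\lambda=0$, then $\mu(\cR(\theta)\setminus\Omega(u_k))=O(\log k/k)$ for almost every $\theta$ and every $\alpha$.
\item If $\lambda=1$, then $\mu(\cR(\theta)\setminus\Omega(u_k))=O(\sqrt{\log k/k})$ for almost every $(\theta,\alpha)$.
\end{enumerate}
The implied constants depend on the data, including $\theta$ and $\alpha$.
\end{theorem}

\begin{proof}
Fix $\theta$ and $\alpha$. Paths and the sets $\cA_s$ refer to these values unless stated otherwise, and $s>0$ is small.

\emph{Step 1: paths are trajectories.} An $s$-path of positive duration in $B$ stays a fixed distance away from $0$, so $G$ has a bounded right inverse along it. Replace $d(t)$ by a measurably chosen nearest point of $D$, and absorb all errors into $e(t)$. This shows that the path is a trajectory of \eqref{fam} at level $\theta+Cs$.

\emph{Step 2: the volume of $\cA_s$.} There are constants $C_1,C_2$ such that, with $\cR'=\cR(\theta+C_2s)$ and $r=C_1s$,
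\begin{equation}\label{ball}
B(x,r)\subset\cR'\ \Longrightarrow\ x\in\cA_s .
\end{equation}
Indeed, by Step 1 an infinite $s$-path in $\cX$ is a trajectory that does not converge to $0$. If an $s$-path meets $\{H\ge1-s\}$, stop it at the first such time. By regularity, a translate of it by at most $C_1s$ ends outside $\cX$. By (S) and Step 1, that translate is a trajectory at level $\theta+C_2s$. Both cases contradict $B(x,r)\subset\cR'$.

Let $\phi_t$ be the flow of $f(\cdot,d_0)$ for some $d_0\in D$, and let $t=Mr$ with $M$ a large constant. We claim that $B(\phi_t(x),r)\subset\cR'$ for all $x\in\cR'$. Choose $r_0>0$ with $B(0,3r_0)\subset\cX_\infty$. If $\|x\|<r_0$, the ball lies in $\cX_\infty\subset\cR'$. Otherwise let $\|v\|\le r$ and consider the curve $\tau\mapsto\phi_\tau(x)+\tau v/t$ on $[0,t]$. It stays in $B\setminus B(0,r_0/2)$, and its velocity differs from $f(\cdot,d_0)$ by at most $1/M+Lr$. So it is a trajectory at level $\theta$ when $M$ is large and $r$ is small, and its endpoint is in $\cR'$. This proves the claim.

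By \eqref{ball}, $\phi_t(\cR')\subset\cA_s$. Liouville's formula gives $\mu(\cA_s)\ge\mu(\cR')-Cs$. The monotone function $\theta\mapsto\mu(\cR(\theta))$ is differentiable almost everywhere. At each point of differentiability,
\begin{equation}\label{lin}
\mu(\cR(\theta))-\mu(\cA_s)\le Cs .
\end{equation}
Together with Theorem \ref{thm:degree}(2), this proves part 1.

\emph{Step 3: the case $\lambda=1$.} Let $U_{\theta,\alpha}=\lim_{\delta\to0}W$, a monotone limit of Borel functions. It is nonincreasing in $\theta$ and nondecreasing in $\alpha$. The same is true of $\Lambda(\theta,\alpha)=\int_BU_{\theta,\alpha}\,d\mu$, so $\Lambda$ is differentiable almost everywhere \cite{CC}. Fix a point of differentiability at which \eqref{lin} also holds. Put
\[
U=U_{\theta,\alpha},\qquad U'=U_{\theta+C\eps,\,\alpha-6\eps}\le U .
\]
Here $C$ is chosen, by Step 1, so that every $6\eps$-path in $B$ is a $0$-path for the shifted parameters.

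Suppose $U'(x)>6\eps$. By the definition of $U'$, no $0$-path from $x$ for the shifted parameters is infinite, and $1-H\ge U'(x)$ along each of them. So $x\in\cA_{6\eps}$, and Lemma \ref{lem:W}(2) gives $W_{3\eps}(x)\ge e^{-C\eps}(U'(x)-3\eps)$. It follows that $1-\bar u_k\ge U'-C\eps$ everywhere on $B$. By near-optimality and differentiability of $\Lambda$,
\[
\int_{B\setminus\cX_\infty}(U-1+u_k)\,d\mu\le\int_B(U-U')\,d\mu+C\eps\le C\eps .
\]
The integrand on the left is nonnegative by Lemma \ref{lem:W}(3). By Lemma \ref{lem:W}(2) it is at least $s$ on $\cA_{2s}\setminus\Omega(u_k)$. With \eqref{lin} we obtain
\[
\mu\big(\cR(\theta)\setminus\Omega(u_k)\big)\le Cs+C\eps/s .
\]
Take $s=\sqrt\eps$.
\end{proof}

\section{Examples and Discussions}\label{sec:ex}

The first example shows that the set in Theorem \ref{thm:gap}(1) can be the entire boundary of $\cR$. The second shows that the exponent in Theorem \ref{thm:degree}(1) is optimal. In both, the origin is uniformly locally exponentially stable, as required in \cite{XWZWS}, and we take $q=\|x\|^2$ and $\alpha=1/4$.

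\begin{example}
Let $\cX=\{\|x\|^2/25<1\}$, $D=\{d\mid d^2\le1,\ 2-d^2\le1\}=\{-1,1\}$, and
\[
\dot x_1=-d\,x_2-(1-x_1^2)x_1,\qquad\dot x_2=d\,x_1-(1-x_1^2)x_2 .
\]
On $\cX_\infty$ we have $\dot q\le-\frac32q$. The polar angle $\varphi$ and the variable $\zeta=\|x\|^{-2}-1$ satisfy $\dot\varphi=d$ and $\dot\zeta=2\zeta+2\sin^2\varphi$. Hence
\[
\zeta(t)=e^{2t}\Big(\zeta(0)+\int_0^t2e^{-2s}\sin^2\varphi(s)\,ds\Big).
\]
The infimum over inputs of the integral over $[0,\infty)$ is
\[
I(\varphi(0))=\int_0^a2e^{-2s}\sin^2(a-s)\,ds,\qquad a=\dist(\varphi(0),\pi\mathbb Z).
\]
It is approached by fast switching. It is not attained, because $\varphi$ cannot stay constant.

The set $\{\zeta\ge-I(\varphi)\}$ is forward invariant by dynamic programming. It lies in $\cX$, since $I\le1-e^{-\pi}$ and $e^\pi<25$. From this set, $\zeta(t)\to\infty$ for every input. From any other nonzero state, some input drives the solution out of $\cX$. Thus
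\[
\cR=\{0\}\cup\{x\ne0\mid\|x\|^2(1-I(\varphi))\le1\}
\]
is compact, and $\cR\setminus\cR^\circ$ is a closed curve. By Lemma \ref{lem:W}(3), no feasible solution certifies any point of this curve. Its dimension is $1$, which is the bound of Theorem \ref{thm:gap}(2) with $n=2$ and $r=1$.
\end{example}

\begin{example}\label{ex:sharp}
For every $\eta>0$ we construct a polynomial system on $\R^3$, independent of $d$, with the following property. For all small $\eps$, every polynomial $u$ with $\cA_\eps\subset\Omega(u)\subset\cR$ has degree at least $c\,\eps^{-1+\eta}$. We count zeros along a segment that crosses a horseshoe. A related count gives lower bounds for Lyapunov functions in \cite{ZZG}.

\emph{Construction.} Let $\cX=\{\|x\|^2/225<1\}$. Write $x=(\rho\cos2\pi\varphi,\rho\sin2\pi\varphi,y)$ and $p=(\rho,y)$. Fix a large integer $b$ and the square $S=[9,11]\times[-1,1]$ in the half-plane $\varphi=0$. We first define a smooth field with $\dot\varphi=1$. Its $p$-component is $-\chi(\|p\|)p$, where $\chi\ge0$ equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, plus three terms that act successively on disjoint closed subintervals of $0<\varphi<1$:
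\begin{enumerate}
\item a linear spiral contraction about $(10,0)$ that realizes $(\rho-10,y)\mapsto(-y,\rho-10)/10$;
\item a motion parallel to the $\rho$-axis that realizes $\rho\mapsto\rho+7\sin(20\pi by)$;
\item a radial contraction, supported in $\{\rho>0,\ \|p\|<5\}$, that carries $[2.9,3.1]\times[-0.1,0.1]$ into $\{\|p\|<1/4\}$.
\end{enumerate}
The first two terms are cut off so that they vanish for $\rho\le2$ and are unchanged for $\rho\ge5/2$. Near $S$ their composition is
\[
F_0(\rho,y)=\big(10-y/10+7\sin2\pi b\rho,\ (\rho-10)/10\big).
\]
Near the points that return to $S$, the time-one map is $(p,\varphi)\mapsto(F_0(p),\varphi)$.

In Cartesian coordinates the field is $(-2\pi x_2+\kappa x_1,\ 2\pi x_1+\kappa x_2,\ Y)$, with $\kappa$ and $Y$ smooth and $Y(0)=0$. Replace $\kappa$ and $Y$ by polynomials that are $C^1$-close on $B(0,20)$, keeping $Y(0)=0$. We still have $\dot\varphi=1$. If the approximation is close enough, then $x\cdot f\le-\|x\|^2/2$ on $\cX_\infty$, and the time-one map $F$ has the following properties.
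\begin{itemize}
\item The image $F(S)$ lies in $\{|y|<1\}$.
\item If $p\in S$ and $F(p)\in S$, the trajectory between them lies in $B(0,14)$. On a neighborhood of $p$ in $\R^3$ of uniform size, $F$ is $Ab$-Lipschitz, with $A$ an absolute constant.
\item If $p\in S$ and $\sin2\pi b\rho=1$, then $F(p)$ has $\rho>15$. Call such a point \emph{bad}.
\item If $p\in S$ and $\sin2\pi b\rho=-1$, the trajectory up to time $1$ lies in $B(0,14)$ and ends in $B(0,1/3)$. Call such a point \emph{good}.
\end{itemize}

\emph{Counting.} A curve in $S$ joining the sides $\rho=9$ and $\rho=11$ contains $b$ disjoint arcs, each running between a bad and a good point. The image of each arc contains a curve in $S$ joining the same two sides. By induction, the segment $[9,11]\times\{0\}$ contains $b^j$ disjoint closed intervals whose first $j$ images lie in $S$ and whose $j$th image joins the two sides. Each interval contains points $p^+$ and $p^-$ such that $F^j(p^+)$ is bad and $F^j(p^-)$ is good. Then $p^+\notin\cR$.

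Consider an $\eps$-path from $p^-$, and let $e_i$ be its distance at time $i$ from the trajectory of $p^-$. As long as these distances are small, $e_{i+1}\le Ab\,e_i+C\eps$ for $i<j$. So if $\eps\le c(Ab)^{-j}$, the path stays within $1/100$ of that trajectory up to time $j+1$. It therefore stays in $\{H<1-\eps\}$. It cannot last until time $j+1$, when it would be in $\{q<\alpha-\eps\}$. Hence $p^-\in\cA_\eps$.

Thus $u(p^-)<1\le u(p^+)$, and $u-1$ has a zero in each of the $b^j$ intervals. Taking $j$ as large as possible gives
\[
\deg u\ge b^j\ge c\,\eps^{-\log b/\log(Ab)} .
\]
The exponent tends to $1$ as $b\to\infty$.
\end{example}

The lower bound of Example \ref{ex:sharp} applies to all polynomial sub-level sets, whichever method produces them. We do not know whether the logarithm in Theorem \ref{thm:degree} is necessary, or whether the volume rates in Theorem \ref{thm:rate} are optimal. Our rates also require $\delta\to0$. For fixed $\delta$, or outside the hypotheses of Theorem \ref{thm:rate}, we prove convergence in measure without a rate.

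\section{Conclusion}\label{sec:con}

Given a known robust domain of attraction around the equilibrium and a ball constraint on the perturbations, near-optimal solutions of the program of \cite{XWZWS} recover the whole maximal robust domain of attraction in measure. Exponential stability is not needed. With a decreasing discount factor, degree $O(\eps^{-1}\log(1/\eps))$ suffices to certify all states with margin $\eps$, and the exponent is optimal. For full-rank perturbations and regular constraints, this yields explicit volume rates for almost all parameter values.

\begin{thebibliography}{99}\small
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{BCRV} F. Boarotto, L. Caravenna, F. Rossi and D. Vittone, \emph{On the Lebesgue measure of the boundary of the evoluted set}, arXiv:2107.06739.
\bibitem{CGW} F. Camilli, L. Gr\"une and F. Wirth, \emph{A generalization of Zubov's method to perturbed systems}, SIAM J. Control Optim., 40 (2001), pp. 496--515.
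\bibitem{CC} Y. Chabrillac and J.-P. Crouzeix, \emph{Continuity and differentiability properties of monotone real functions of several real variables}, Math. Programming Stud., 30 (1987), pp. 1--16.
\bibitem{FF} K. Fang and H. Fawzi, \emph{The sum-of-squares hierarchy on the sphere and applications in quantum information theory}, Math. Program., 190 (2021), pp. 331--360.
\bibitem{GKV} S. Gribling, E. de Klerk and J. Vera, \emph{Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube}, preprint, 2025.
\bibitem{GZ} L. Gr\"une and H. Zidani, \emph{Zubov's equation for state-constrained perturbed nonlinear systems}, Math. Control Relat. Fields, 5 (2015), pp. 55--71.
\bibitem{HL} D. Henrion and J. B. Lasserre, \emph{Inner approximations for polynomial matrix inequalities and robust stability regions}, arXiv:1104.4905.
\bibitem{ISW} B. Ingalls, E. D. Sontag and Y. Wang, \emph{An infinite-time relaxation theorem for differential inclusions}, Proc. Amer. Math. Soc., 131 (2003), pp. 487--499.
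\bibitem{JP} M. Jones and M. M. Peet, \emph{Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems}, arXiv:2103.12825.
\bibitem{KHJ} M. Korda, D. Henrion and C. N. Jones, \emph{Convergence rates of moment-sum-of-squares hierarchies for optimal control problems}, arXiv:1609.02762.
\bibitem{Kre} A. J. Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control, 12 (1974), pp. 43--52.
\bibitem{Kry} N. V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields, 117 (2000), pp. 1--16.
\bibitem{MG} M. Maghenem and M. Ghanbarpour, \emph{A converse robust-safety theorem for differential inclusions}, arXiv:2208.11364.
\bibitem{Nag} T. Nagano, \emph{Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan, 18 (1966), pp. 398--404.
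\bibitem{Rat} S. Ratschan, \emph{Converse theorems for safety and barrier certificates}, arXiv:1701.03948.
\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev, \emph{Convergence rates for the moment-SoS hierarchy}, arXiv:2402.00436.
\bibitem{SL} L. Slot and M. Laurent, \emph{Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets}, Math. Program., 193 (2022), pp. 831--871.
\bibitem{Son} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed., Springer, 1998.
\bibitem{Blo} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.
\bibitem{XWZWS} B. Xue, Q. Wang, N. Zhan, S. Wang and Z. She, \emph{Synthesizing robust domains of attraction for state-constrained perturbed polynomial systems}, arXiv:1812.10588.
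\bibitem{XZL} B. Xue, N. Zhan and Y. Li, \emph{Robust regions of attraction generation for state-constrained perturbed discrete-time polynomial systems}, arXiv:1810.11767.
\bibitem{ZG} Y. Zhao and T. Gan, \emph{Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares}, arXiv:2610.26976.
\bibitem{ZZG} Y. Zhao, T. Zhao and T. Gan, \emph{Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity}, arXiv:2612.03890.
\end{thebibliography}

\end{document}
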